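# Second-order one-bit quantization of graph data and the minimum cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately data on a weighted graph with $N$ vertices can be represented by one bit per vertex when the error is measured after low-pass filtering. Consider any connected graph with combinatorial Laplacian $L$ and minimum cut $\gamma$, and any data $f$ whose amplitude is at most a fixed constant below one. In expected polynomial time we find signs $q$ such that $f-q=Lu$, up to a constant vector with entries of size at most $1/N$, where $\|u\|_\infty=O(\gamma^{-1}\log^6N)$. This is the graph form of second-order $\Sigma\Delta$ quantization. On every graph, some data require $\|u\|_\infty\ge 1/(2\gamma)$. As a consequence, we determine the optimal worst-case pointwise error under Tikhonov filtering, up to a polylogarithmic factor, for each graph and each filter parameter. On unweighted graphs we also obtain $\|u\|_\infty=O(\log N)$, which is sharp on binary trees. For the normalized Laplacian we prove a similar result, with a defect at one vertex, on graphs of bounded degree with comparable weights. In that setting no order above two is possible.

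## 1 Introduction

Low-pass filtering is a basic operation on graph data [22]. It is therefore natural to ask for a representation with very few bits per vertex that a low-pass filter can hardly distinguish from the original.

On the line, this is achieved by $\Sigma\Delta$ quantization. A scheme of order $k$ writes the error as the $k$-th difference of a bounded state sequence. This one identity controls the error for all bandwidths and filters. Daubechies and DeVore [7] constructed one-bit schemes of every order, and Güntürk [11] obtained exponential accuracy. There are versions for images [15, 17], for the circle [10] and for the two-dimensional torus [13]. All of them run recursions along straight lines of samples, which a general graph does not have.

The known guarantees on general graphs are of a different kind. Krahmer et al. [14] analyze an iterative method that needs about $\log\log N$ bits per vertex. The work closest to ours is that of Maly and Veselovska [19], who reach one bit with *single-shot noise shaping (SSNS)*. Following [18], they move the data in the kernel of the first $r$ Fourier coefficients until all but $r$ entries are saturated. Both results concern one prescribed brick-wall filter, and both see the graph only through the incoherence of its eigenvectors. Other filters, a fuller analysis of data that are not bandlimited, and the role of the graph topology are left open in [19].

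### 1.1 Contribution

We show that second-order one-bit noise shaping is possible on every connected graph, provided that the data stay away from full scale. For the combinatorial Laplacian, the optimal worst-case size of the state is the reciprocal of the minimum cut, up to a polylogarithmic factor (Theorem 3.1). No assumption is made on degrees, weights, incoherence or bandwidth. This yields nearly matching upper and lower bounds for Tikhonov filters on each individual graph (Corollary 3.2).

A variant improves the rate of [19] for all brick-wall filters of the combinatorial Laplacian at once (Theorem 3.4). For the normalized Laplacian on bounded-degree graphs with comparable weights, the best order valid on the whole class is two, up to logarithms (Theorems 3.5 and 4.1).

The main new tool is Lemma 3.6: electrical potentials of disjoint dipoles can be rounded with logarithmic error on any graph. Its proof repeats the kernel walk of SSNS, which goes back to Beck and Fiala [4], but preserves the potential at randomly chosen vertices. Random terminals were used to shorten random walks by Durfee et al. [9]. The closest structural result that we know is the localization theorem for electrical flows of Schild, Rao and Srivastava [21], which does not address rounding. Other borrowed ideas are credited where they appear.

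**Roadmap.** Section 2 collects facts on Laplacians. Section 3 states the results and proves them for the combinatorial Laplacian. Section 4 gives further lower bounds. The normalized Laplacian is treated in Appendix A.

### 1.2 Notation

We write $e_v$ for the standard basis vectors, $\mathbf 1_A$ for the indicator of $A$, and $\ell=\log(2N)$. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. An object is found *efficiently* if a randomized algorithm finds it in expected time polynomial in $N$, using exact real arithmetic.

## 2 Preliminaries on graph data

Let $\mathcal G$ have vertex set $V=\{1,\dots,N\}$, $N\ge2$, symmetric weights $W_{vw}\ge0$ and degrees $d_v=\sum_wW_{vw}$. With $D=\operatorname{diag}(d_v)$, the combinatorial and normalized Laplacians are $L=D-W$ and $\mathcal L=D^{-1/2}LD^{-1/2}$. Unless stated otherwise, $\mathcal G$ is connected. We put
$$\operatorname{cut}(A)=\mathbf 1_A^TL\mathbf 1_A,\qquad \gamma=\min_{\emptyset\ne A\ne V}\operatorname{cut}(A).$$

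**Filters.** Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$, and fix an orthonormal eigenbasis. The brick-wall filter $P_r$ projects onto the first $r$ eigenvectors. Its incoherence is $\mu_r=\sqrt{N/r}\,\max_v\|P_re_v\|_2\ge1$. The Tikhonov filter is $H_t=(I+tL)^{-1}$, $t>0$. It is symmetric and stochastic, and its entries are positive. Hence
$$I-H_t=tLH_t\preceq tL$$
is itself a Laplacian, with weights $H_t(v,w)$.

**Potentials.** A vector $h$ is *harmonic* at $v$ if $(Lh)_v=0$. On vectors $y$ with zero sum we use the norm
$$\|y\|_*=\max L^+y-\min L^+y\ \ge\ \|L^+y\|_\infty ,$$
where $L^+$ is the pseudoinverse. We call $e_v-e_w$ a *dipole*. By the maximum principle, its norm equals the effective resistance $R(v,w)=(e_v-e_w)^TL^+(e_v-e_w)$. Thus $R$ is a metric, and balls and diameters will refer to it. We recall that $R(v,w)\le1/W_{vw}$, and Foster's identity
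$$\sum_{v,w}W_{vw}R(v,w)=2\operatorname{tr}(L^+L)=2(N-1).\tag{2.1}$$

**Lemma 2.1.** *Assume $\gamma\ge1$.*

(a) *If $h_1^*\ge\dots\ge h_N^*$ are the sorted entries of $h$, then $h^TLh\ge(h_i^*-h_j^*)^2/(j-i)$ for $i<j$.*

(b) *$R(v,w)\le N$ for all $v,w$.*

(c) *If $s\in\mathbb N$, $N\ge8s$ and $t=128s^2$, then every entry of $H_t$ is at most $1/(4s)$.*

*Proof.* The squared difference of $h$ along an edge is at least the sum of the squared gaps $(h_k^*-h_{k+1}^*)^2$ that the edge spans. Each gap is spanned by edges of total weight at least one. Cauchy–Schwarz now gives (a). Taking $h=L^+(e_v-e_w)$ gives (b).

For (c), let $h=H_te_v$ and suppose that $a=h_1^*>1/(4s)$. Since $h$ is a probability vector, $h^*_{8s}\le1/(8s)<a/2$. By (a),
$$a\ge h_v=h^T(I+tL)h\ge \frac{t(a/2)^2}{8s}=4sa^2,$$
a contradiction. ∎

## 3 Quantizing graph data

For a bit depth $B\ge1$, let $K=2^B-1$, $\delta=2/K$ and $\mathcal A_B=\{-1,-1+\delta,\dots,1\}$. The elements of $\mathcal A_B$ are odd multiples of $\delta/2$. For $0<\eta\le1/4$ we consider data in
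$$\mathcal F_\eta=\{f\in\mathbb R^N:\|f\|_\infty\le1-\eta\delta\}.$$
For one bit this means $\|f\|_\infty\le1-2\eta$. The class always contains all $f$ with $\|f\|_\infty\le\delta/4$.

We call $q\in\mathcal A_B^N$ a *second-order quantization of $f$ with state $u$* if
$$f-q=Lu+c\mathbf 1,\qquad |c|\le\frac{\delta}{2N}.\tag{3.1}$$
On a cycle, $-L$ is the second difference. The constant is needed because $\sum_vq_v$ takes only discrete values. It is the analogue of the constant update in [10, 13].

### 3.1 Second-order noise shaping

**Theorem 3.1.** *Let $\mathcal G$ be a connected weighted graph with minimum cut $\gamma$, and let $B\ge1$ and $0<\eta\le1/4$.*

(i) *For every $f\in\mathcal F_\eta$ one can efficiently find a second-order quantization with*
$$\|u\|_\infty\lesssim\frac{\ell^6}{\eta^4}\cdot\frac\delta\gamma .$$

(ii) *There is $f\in\mathcal F_\eta$ for which every second-order quantization has $\|u\|_\infty\ge\delta/(4\gamma)$.*

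**Corollary 3.2.** *Let $\mathcal G$ be any weighted graph, connected or not. For $\tau>0$ put*
$$\gamma(\tau)=\min_{\emptyset\ne A\subseteq V}\big(|A|+\tau\operatorname{cut}(A)\big).$$
*Then*
$$\frac{\delta}{4\gamma(\tau)}\ \le\ \max_{f\in\mathcal F_\eta}\ \min_{q\in\mathcal A_B^N}\|H_\tau(f-q)\|_\infty\ \lesssim\ \frac{\ell^6}{\eta^4}\cdot\frac{\delta}{\gamma(\tau)} .$$
*A vector $q$ satisfying the upper bound, which may depend on $\tau$, can be found efficiently.*

*Remark 3.3.* A single $q$ satisfying (3.1) serves all filters. For every spectral filter $g(L)$ and every $\tau>0$,
$$\frac{\|g(L)(f-q)\|_2}{\sqrt N}\le\|u\|_\infty\max_i|\lambda_ig(\lambda_i)|+\frac{|g(0)|\delta}{2N},\qquad \|H_\tau(f-q)\|_\infty\le\frac{2\|u\|_\infty}\tau+\frac\delta{2N}.$$
In particular, Theorem 3.1 gives, for all $r$,
$$\|P_r(f-q)\|_2\lesssim\delta\Big(\frac{\ell^6}{\eta^4}\,\frac{\lambda_r}{\gamma}\sqrt N+\frac1{\sqrt N}\Big).\tag{3.2}$$

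If the minimum cut is replaced by the smallest weight in a spanning tree, one logarithm suffices. The same quantization then also benefits from incoherence.

**Theorem 3.4.** *Let $\mathcal T$ be a spanning tree of $\mathcal G$ with smallest edge weight $\omega$, and let $\beta_r=\max_{vw\in\mathcal T}\|P_r(e_v-e_w)\|_2$. For every $f\in\mathcal F_\eta$ one can efficiently sample a second-order quantization such that*
$$\|u\|_\infty\lesssim\frac{\ell}{\eta^3}\cdot\frac\delta\omega\quad\text{always},\qquad \big(\mathbb E\|P_r(f-q)\|_2^2\big)^{1/2}\lesssim\delta\Big(\frac{\sqrt r\,\beta_r}{\eta^3}+\frac1{\sqrt N}\Big)\quad\text{for all }r.$$

For the normalized Laplacian, the conserved quantity is $\sum_v\sqrt{d_v}\,q_v$, which need not lie in a lattice. This case needs a different construction.

**Theorem 3.5.** *Let $\omega$ be as in Theorem 3.4, let $\kappa=\max_vd_v/\omega$, and fix a vertex $o$. For every $f\in\mathcal F_\eta$ one can efficiently find $q\in\mathcal A_B^N$ with*
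$$f-q=\mathcal Lu+c\,e_o,\qquad\|u\|_\infty+|c|\lesssim\delta\,(\kappa\ell/\eta^2)^8 .$$
*Hence, for every $\lambda\geq0$, the projection of $f-q$ onto the eigenvectors of $\mathcal L$ with eigenvalue at most $\lambda$ has Euclidean norm $\lesssim\delta(\kappa\ell/\eta^2)^8(\lambda\sqrt N+1)$.*

In the proofs we pass to $x=(f+\mathbf 1)/\delta\in[\eta,K-\eta]^N$, look for $z\in\{0,\dots,K\}^N$, and output $q=\delta z-\mathbf 1$. Let $x^{(0)}$ be obtained from $x$ by adding a constant of size at most $1/(2N)$ that makes the total sum an integer. For Theorems 3.1 and 3.4 we need $z$ with the same sum as $x^{(0)}$, and then $u=\delta L^+(x^{(0)}-z)$.

Small graphs are easy. Round each $x_v$ up or down so that $z$ has the required sum. Then $\|x^{(0)}-z\|_1\le2N$, so
$$x^{(0)}-z\ \text{ is a nonnegative combination of dipoles with total coefficient at most }N.\tag{3.3}$$

### 3.2 Rounding dipoles

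**Lemma 3.6.** *On a connected graph, let $b_1,\dots,b_m$ be nonzero vectors with zero sum and pairwise disjoint supports $S_i$. Assume $|S_i|\le p$ and $\|b_i\|_*\le\rho$. Given $\theta\in[0,1]^m$, one can efficiently sample $\sigma\in\{0,1\}^m$ with $\mathbb E\sigma=\theta$ such that $y=\sum_i(\theta_i-\sigma_i)b_i$ satisfies*
$$\|y\|_*\lesssim p^2\rho\log(2m)\quad\text{always},\qquad\mathbb E\|P_ry\|_2^2\lesssim p\,r\max_i\|P_rb_i\|_2^2\quad\text{for all }r.$$

*Proof.* We move $\theta$ to a vertex of the cube in phases. At the start of a phase, let $\mathcal I$ be the set of fractional coordinates. Put $n=|\mathcal I|$, $U=\bigcup_{i\in\mathcal I}S_i$ and $\varphi_i=L^+b_i$. If $n<16p$, we round the remaining coordinates independently and without bias, and stop. Otherwise we proceed as follows.

*Terminals.* Choose $J\subset\mathcal I$ uniformly among the subsets of size $j=\lfloor n/(8p)\rfloor$, and let $T=\bigcup_{i\in J}S_i$. Then $0<|T|\le n/8$. Let $\psi_i$ be $\varphi_i$ minus the harmonic extension of $\varphi_i|_T$. By the maximum principle, $|\psi_i|\le\rho$. Moreover, $\psi_i$ vanishes on $T$ and is harmonic outside $T\cup S_i$. For the random walk on the graph started at $v$, it follows that
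$$|\psi_i(v)|\le\rho\,\mathbb P_v(\text{the walk visits }S_i\text{ strictly before }T).$$
Fix a trajectory of the walk. It orders $\mathcal I$ by the times of first visit to the disjoint sets $S_i$. Averaged over $J$, the number of indices that precede all elements of $J$ is $(n-j)/(j+1)\le8p$. Therefore
$$\mathbb E_J\sum_{i\in\mathcal I}|\psi_i(v)|\le8p\rho\qquad\text{for every }v.$$
Let $X=\{v\in U:\sum_{i\in\mathcal I}|\psi_i(v)|>128p^2\rho\}$. Since $|U|\le pn$, Markov's inequality gives $\mathbb E|X|\le n/16$. We resample $J$ until $|X|\le n/8$. Each attempt succeeds with probability at least $1/2$.

*Constraints.* We require the increment $\Delta\in[-1,1]^{\mathcal I}$ of the phase to satisfy
$$\sum_i\Delta_i\varphi_i=0\ \text{ on }T\cup X,\qquad P_{\lfloor n/4\rfloor}\sum_i\Delta_ib_i=0.\tag{3.4}$$
These are at most $n/2$ homogeneous linear equations. Since $\sum_i\Delta_i\varphi_i$ vanishes on $T$, it equals $\sum_i\Delta_i\psi_i$. It is therefore bounded by $128p^2\rho$ on $U\setminus X$, and it vanishes on $X$. It is harmonic outside $U$, so the same bound holds everywhere.

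*The walk.* We use an isotropic kernel walk, in the spirit of [3, 16]. While more than $3n/4$ coordinates are fractional, let $\mathcal K$ be the space of solutions of (3.4) supported on them. Then $\dim\mathcal K\ge n/4$. Take an orthonormal basis of $\mathcal K$. The line through the current point in the $k$-th basis direction leaves the cube at two points. Let $a_k>0$ be the expected squared length of the mean-zero jump to these two points. We perform this jump with probability $\alpha/a_k$, where $\alpha=(\sum_k1/a_k)^{-1}$.

Each step makes another coordinate integral. Its conditional covariance is $\alpha$ times the projection onto $\mathcal K$. A random variable in $[0,1]$ has variance at most $1/4$, so, conditionally on the start of the walk,
$$\frac n4\,\mathbb E\sum_{\text{steps}}\alpha\le\mathbb E\|\Delta\|_2^2\le\frac n4 .$$
Consequently $\mathbb E\,\Delta\Delta^T\preceq I$.

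*Summation.* Each phase reduces $n$ by a factor of at least $4/3$ and adds at most $256p^2\rho$ to $\|y\|_*$. The final rounding adds at most $16p\rho$. This proves the first bound.

For the second, put $\beta=\max_i\|P_rb_i\|_2$. The increments of the phases are martingale differences, so their contributions to $\mathbb E\|P_ry\|_2^2$ add up. A phase contributes nothing if $n\ge4r$, and at most $n\beta^2$ otherwise. Including the final rounding, the total is at most $(16r+4p)\beta^2$. ∎

The next lemma combines this with the pivotal method of Deville and Tillé [8].

**Lemma 3.7.** *Let $C_1,\dots,C_k$ be disjoint vertex sets of size at most $p$ and diameter at most $\rho$. Let $x\in[0,K]^N$ have integer sum on each $C_i$ and integer entries elsewhere. One can efficiently sample $z\in\{0,\dots,K\}^N$ with the same sum as $x$ such that*
$$\|x-z\|_*\lesssim\rho\,\ell\log(2p),\qquad\mathbb E\|P_r(x-z)\|_2^2\lesssim r\log(2p)\max_i\max_{v,w\in C_i}\|P_r(e_v-e_w)\|_2^2 .$$

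*Proof.* Within each $C_i$, pair up the non-integer entries, leaving at most one out. For a pair $\{v,w\}$, move along $e_v-e_w$ in either direction until one of the two entries becomes an integer. The two endpoints differ by $\alpha(e_v-e_w)$ with $0<\alpha\le1$, and the current point lies between them. Use Lemma 3.6 to choose an endpoint for every pair.

A set with $n$ non-integer entries retains at most $\lceil n/2\rceil$ of them. It cannot retain exactly one, because its sum is an integer. So $O(\log 2p)$ rounds suffice. No entry crosses an integer, and the increments of the rounds are martingale differences. Summing the bounds of Lemma 3.6 finishes the proof. ∎

*Proof of Theorem 3.4.* Let $s=\lceil4/\eta\rceil$. If $N<s$, use (3.3), together with $R\le N/\omega$ and $\|P_r(e_v-e_w)\|_2\le N\beta_r$.

Now let $N\ge s$. The vertices of a tree can be ordered, with any prescribed last vertex, so that consecutive ones are at most three edges apart [12]. Cut such an ordering of $\mathcal T$ into intervals $C_1,\dots,C_k$ with sizes in $[s,2s)$. For $i<k$, let $\theta_i$ be the fractional part of the sum of $x^{(0)}$ over $C_1\cup\dots\cup C_i$, and let
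$$b_i=\frac{\mathbf 1_{C_i}}{|C_i|}-\frac{\mathbf 1_{C_{i+1}}}{|C_{i+1}|}.$$
This is an average of dipoles whose endpoints are at most $12s$ edges apart in $\mathcal T$. Hence $\|b_i\|_*\le12s/\omega$ and $\|P_rb_i\|_2\le12s\beta_r$.

Apply Lemma 3.6 with $p=4s$, separately to the odd and the even indices. The vector $x^{(0)}-\sum_i(\theta_i-\sigma_i)b_i$ has integer sum on every $C_i$. Its entries differ from those of $x$ by at most $1/(2N)+2/s\le\eta$, so it lies in $[0,K]^N$. Lemma 3.7 rounds it to $z$. Altogether,
$$\|x^{(0)}-z\|_*\lesssim s^3\ell/\omega,\qquad \mathbb E\|P_r(x^{(0)}-z)\|_2^2\lesssim s^3r\beta_r^2 .$$
Finally, the constant vector in (3.1) has Euclidean norm at most $\delta/(2\sqrt N)$. ∎

### 3.3 From spanning trees to the minimum cut

A large minimum cut does not provide a spanning tree with large weights, or even with small effective resistances [2]. We first treat the unbounded alphabet $\mathbb Z$. Here we can repeatedly contract vertices at small resistance, an idea related to the decompositions in [1, 2].

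**Lemma 3.8.** *There is an absolute constant $C_0\ge1$ with the following property. Let $L$ be a Laplacian on $n$ vertices in which every cut has weight at least $\gamma>0$, and let $x\in\mathbb R^n$ have integer sum. One can efficiently find $u$ with $x-Lu\in\mathbb Z^n$ and $\|u\|_\infty\le C_0\log^2(2n)/\gamma$.*

*Proof.* The case $n=1$ is trivial. Otherwise, by (2.1), at least $n/2$ vertices $v$ satisfy $\sum_wW_{vw}R(v,w)\le4$. Since $\sum_{w\ne v}W_{vw}\ge\gamma$, each of these *good* vertices has a partner $w\ne v$ with $R(v,w)\le4/\gamma$.

Choose a maximal family of disjoint pairs at distance at most $8/\gamma$, and let $m$ be its size. By maximality, the partner of an unpaired good vertex is paired, and two unpaired good vertices cannot share a partner. Thus $n/2\le4m$.

Contract the pairs. The new Laplacian is $E^TLE$, where the columns of $E$ are the indicators of the pairs and of the remaining vertices. It has at most $7n/8$ vertices, and its cuts have weight at least $\gamma$. Recursively find $u'$ such that $E^T(x-LEu')$ is integral.

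The vector $x'=x-LEu'$ has integer sum on each pair $\{v_i,w_i\}$ and integer entries elsewhere. Apply Lemma 3.6 with $b_i=e_{v_i}-e_{w_i}$ and with $\theta_i$ the fractional part of $x'_{v_i}$. Then $x'-y$ is integral, so we take $u=Eu'+L^+y$. There are $O(\log2n)$ levels of recursion, and each adds $O(\log(2n)/\gamma)$ to $\|u\|_\infty$. ∎

The integers produced by Lemma 3.8 may lie far outside $\{0,\dots,K\}$. To stay in range, we will apply the lemma to the smoothed Laplacian $I-H_t$, and only to make the sums over large clusters integral. Some vertices belong to no large cluster of small diameter. The next lemma shows that these vertices are sparse near every point of the graph. Its last estimate is an instance of the entropy method of [5].

**Lemma 3.9.** *Assume $\gamma\ge1$, $s\in\mathbb N$ and $N\ge8s$. Put*
$$t_0=128s^2,\qquad\rho=32t_0/\eta,\qquad t=32t_0\ell/\eta^2 .$$
*One can efficiently find disjoint sets $C_1,\dots,C_k$, each of size at least $s$ and diameter at most $4\rho$, such that $Z=V\setminus\bigcup_iC_i$ satisfies $\|H_t\mathbf 1_Z\|_\infty\le\eta/4$.*

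*Proof.* Let $Z_0$ be the set of vertices whose closed ball of radius $\rho$ has fewer than $s$ elements. Take a maximal disjoint family of balls of radius $\rho$ with centers outside $Z_0$. Each uncovered vertex outside $Z_0$ is within $2\rho$ of a center, and we add it to the corresponding set. This gives the sets $C_i$, and $Z\subseteq Z_0$.

Fix a vertex $o$, and write $\pi=H_te_o$ and $F=H_{t_0}$. We must show that $\pi(Z_0)\le\eta/4$. By Lemma 2.1(c), for $v\in Z_0$ the row $F(v,\cdot)$ has mass at least $3/4$ at distance greater than $\rho$ from $v$. Writing $\pi_v=\min(\pi_v,\pi_w)+(\pi_v-\pi_w)_+$, we obtain
$$\frac34\pi(Z_0)\le\frac1\rho\sum_{v,w}F_{vw}R(v,w)\min(\pi_v,\pi_w)+\frac12\sum_{v,w}F_{vw}|\pi_v-\pi_w| .\tag{3.5}$$

For $A\subseteq V$, let $L_A$ be the Laplacian with weights $F_{vw}$ for $v,w\in A$, and zero weights otherwise. It has rank at most $|A|$, and $L_A\preceq I-F\preceq t_0L$. Therefore
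$$\sum_{v,w\in A}F_{vw}R(v,w)=2\operatorname{tr}(L^+L_A)\le2t_0|A| .$$
Integrating this over the level sets $A=\{\pi>\alpha\}$ bounds the first term of (3.5) by $2t_0/\rho=\eta/16$.

By Cauchy–Schwarz, the second term is at most $\big(2\sqrt\pi^{\,T}(I-F)\sqrt\pi\big)^{1/2}\le\big(2t_0\sqrt\pi^{\,T}L\sqrt\pi\big)^{1/2}$. Using $4(\sqrt a-\sqrt b)^2\le(a-b)(\log a-\log b)$ on each edge, we find
$$4\sqrt\pi^{\,T}L\sqrt\pi\le\langle L\pi,\log\pi\rangle=\frac1t\langle e_o-\pi,\log\pi\rangle\le\frac{\log N}t .$$
So the second term is at most $\sqrt{t_0\ell/(2t)}=\eta/8$. The claim follows from (3.5). ∎

We can now describe the quantizer. Rescale the weights so that $\gamma=1$, put $s=\lceil400C_0\ell^2/\eta\rceil$, and assume $N\ge8s$. Take $C_1,\dots,C_k$, $Z$ and $t$ from Lemma 3.9, and write $H=H_t$ and $M=I-H$. Note that $Z\ne V$. For $a\in\mathbb R^k$, let $Ea$ be the unique vector that equals $a_i$ on $C_i$ and satisfies $MEa=0$ on $Z$. The maximum principle for $M$ gives $\min a\le Ea\le\max a$.

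> **Algorithm 1 (second-order noise shaping).**
>
> 1. **Unclustered vertices.** Find $y$ supported on $Z$ such that $x^{(1)}=x^{(0)}-My$ agrees on $Z$ with the nearest integers to $x^{(0)}$.
> 2. **Cluster sums.** Apply Lemma 3.8 to $E^TME$ to find $a$ such that $x^{(2)}=x^{(1)}-MEa$ has integer sum on every $C_i$.
> 3. **Quantization.** Round $x^{(2)}$ to $z$ by Lemma 3.7, applied to the original graph. Output $q=\delta z-\mathbf 1$.

*Proof of Theorem 3.1(i).* If $N<8s$, then (3.3) and Lemma 2.1(b) give $\|x^{(0)}-z\|_*\le N^2\lesssim s^2$, which suffices. Otherwise we run Algorithm 1. Note that $\|x^{(0)}-x\|_\infty\le\eta/4$.

*Step 1.* We solve a system $(I-H_{ZZ})y_Z=\xi$ with $\|\xi\|_\infty\le1/2$. The row sums of $H_{ZZ}$ are at most $\eta/4$, so there is a solution with $\|y\|_\infty\le1$. Outside $Z$ we have $|My|=|Hy|\le\eta/4$.

*Step 2.* Let $M'=E^TME$. Since $MEa$ vanishes on $Z$, the entry $(M'a)_i$ is the sum of $MEa$ over $C_i$. The matrix $M'$ is symmetric and annihilates constants. Its off-diagonal entries are nonpositive, because $Ee_j\ge0$ vanishes on $C_i$ for $i\ne j$. So $M'$ is a Laplacian. We claim that all its cuts have weight at least $s/100$.

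The weight of a cut is $\mathcal E=g^TMg$, where $g=E\mathbf 1_A$ for a nonempty proper set $A$ of clusters. Let $\chi\in\{0,1\}^N$ be an entrywise nearest rounding of $g$. It has at least $s$ ones and at least $s$ zeros. For $v\in Z$ and $w\notin Z$ we have $|g_v-g_w|\ge|g_v-\chi_v|$. By Lemma 3.9,
$$\mathcal E\ge\sum_{v\in Z}\sum_{w\notin Z}H_{vw}(g_v-g_w)^2\ge\tfrac12\|g-\chi\|_2^2 .$$
With $h=Hg$, the spectral theorem also gives
$$\mathcal E=\|g-h\|_2^2+t\,h^TLh .$$
Hence $\|\chi-h\|_2^2\le6\mathcal E$. Suppose that $\mathcal E<s/100$. Then fewer than $s$ vertices satisfy $|\chi_v-h_v|>1/4$. So $h$ has an entry that is at least $3/4$, an entry that is at most $1/4$, and fewer than $s$ entries strictly between these values. Lemma 2.1(a) gives $\mathcal E\ge t/(4s)\ge s$. This contradiction proves the claim.

The cluster sums of $x^{(1)}$ add up to an integer. Lemma 3.8 therefore provides the required $a$, with
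$$\|a\|_\infty\le100C_0\ell^2/s\le\eta/4 .$$
This step leaves the entries on $Z$ unchanged and moves the others by at most $\|MEa\|_\infty\le\eta/2$.

*Step 3.* On $Z$, the entries of $x^{(2)}$ lie in $\{0,\dots,K\}$. Elsewhere they differ from those of $x$ by at most $\eta/4+\eta/4+\eta/2=\eta$. Thus $x^{(2)}\in[0,K]^N$, and Lemma 3.7 gives $\|x^{(2)}-z\|_*\lesssim\rho\ell^2$. Since $M=tLH$, we also have
$$\|x^{(0)}-x^{(2)}\|_*\le2t\,\|H(y+Ea)\|_\infty\le4t .$$
Finally, $\rho\ell^2\lesssim\ell^6/\eta^3$ and $t\lesssim\ell^5/\eta^4$. ∎

*Proof of Theorem 3.1(ii).* For nonempty $A$, let $f_A=0$ if $|A|$ is odd and $f_A=\delta\mathbf 1_A/(2|A|)$ if $|A|$ is even. Then $\|f_A\|_\infty\le\delta/4$, and
$$\langle\mathbf 1_A,f_A-q\rangle\ \text{ is an odd multiple of }\delta/2\ \text{ for every }q\in\mathcal A_B^N.\tag{3.6}$$
Let $A$ attain the minimum cut, and take $f=f_A+f_{V\setminus A}$. In (3.1) we then have $Nc\in\delta\mathbb Z$, so $c=0$. It follows that $\delta/2\le|\langle L\mathbf 1_A,u\rangle|\le2\gamma\|u\|_\infty$. ∎

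*Proof of Corollary 3.2.* Multiply all weights by $\tau$, and add a vertex $o$ joined to every other vertex with weight one. The new graph is connected and has minimum cut $\gamma(\tau)$. Extend $f$ by zero and apply Theorem 3.1(i). Subtracting a constant from $u$, which at most doubles its norm, we may assume $u_o=0$. On $V$, identity (3.1) then reads $f-q=(I+\tau L)u+c\mathbf 1$. Hence $H_\tau(f-q)=u+c\mathbf 1$. Since $\gamma(\tau)\le N$, the upper bound follows.

For the lower bound, let $A$ attain $\gamma(\tau)$. By (3.6),
$$\delta/2\le\big|\langle(I+\tau L)\mathbf 1_A,H_\tau(f_A-q)\rangle\big|\le2\gamma(\tau)\,\|H_\tau(f_A-q)\|_\infty .\qquad∎$$

### 3.4 Comparison with single-shot noise shaping

Fix $\eta$. The argument of [19] applies to any orthonormal basis. For a prescribed $r$ it gives $\|P_r(f-q)\|_2\lesssim2^{-B}\sqrt r$. Since $\beta_r\le2\mu_r\sqrt{r/N}$, Theorem 3.4 gives the root-mean-square bound
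$$2^{-B}\mu_r\,r/\sqrt N\tag{3.7}$$
for all $r$, up to a constant and with one random $q$. This is smaller by the factor $\mu_r\sqrt{r/N}\le1$. For $r$-bandlimited data in $\mathcal F_\eta$ of amplitude at least $1/2$, the relative error drops from $2^{-B}\mu_rr/\sqrt N$ to $2^{-B}\mu_r^2r^{3/2}/N$.

For one prescribed $r$, the bound (3.7) could also be obtained by randomizing the last step of SSNS. Theorem 3.4 gains more when the eigenvectors vary slowly along edges. On the square two-dimensional torus with $\lambda_r<\lambda_{r+1}$, symmetry gives $\beta_r^2=\operatorname{tr}(P_rL)/(2N)\lesssim r^2/N^2$. The absolute error is then $\lesssim2^{-B}(r^{3/2}/N+N^{-1/2})$.

Theorem 3.1 and Corollary 3.2 have no counterpart in [14, 19]. They give pointwise bounds, do not involve eigenvectors, and are nearly optimal on each graph.

## 4 Lower bounds

Noise shaping of order $k$ corresponds to an error of size $\lambda^{k/2}\sqrt N$ on the frequencies in $(0,\lambda]$. The following examples limit the possible improvements of Section 3.

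**Theorem 4.1.**

(a) *Let $B=1$. Join the roots of two unweighted complete binary trees with $k$ levels each. Every second-order quantization of $f=0$ has $\|u\|_\infty\ge k/2\gtrsim\log N$.*

(b) *Let $\mathcal G$ be the Cartesian product of a clique of odd size $m\ge5$ and a cycle of length $r\ge3$. For $f=0$ and every $q\in\mathcal A_B^N$,*
$$\|P_r(f-q)\|_2\ge\frac\delta2\cdot\frac{\mu_r r}{\sqrt N}\ge\frac\delta{10}\cdot\frac{\lambda_r}\gamma\sqrt N .$$

(c) *Let $n\ge10$ and $m\ge1$ be integers, and let $\lambda=n^{-2}$. There is a connected graph with $m\le N\le10nm$ vertices, at most four neighbors per vertex and weights in $[1/4,25]$, and a $\lambda$-eigenvector $f\in\mathcal F_\eta$ of $\mathcal L$, with the following property. For every $q\in\mathcal A_B^N$, the projection of $f-q$ onto the $\lambda$-eigenspace has norm at least $\delta\lambda\sqrt N/90$.*

(d) *Statement (c) also holds for $L$ in place of $\mathcal L$, with the lower bound $\delta\lambda^{3/2}\sqrt N/13$.*

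By (a), the logarithm in Theorem 3.4 is necessary. By (b), the bound (3.7) is sharp in general, and (3.2) is sharp up to logarithms. Part (c), with $m=n^{10}$, shows that the power of $\lambda$ in Theorem 3.5 cannot be raised, even at the price of further logarithms. By (c) and (d), the Daubechies–DeVore theorem on arbitrary orders fails on weighted graphs of bounded degree, for either Laplacian.

*Proof.* (a) Since $N$ is even, $c=0$. Regard each root as the parent of the other. Let $F_v$ be the sum of $q$ over the subtree below $v$, including $v$. This is an odd integer, and it equals $u(\text{parent of }v)-u(v)$. One root has $F_v\ge1$. If $F_v\ge1$ and $v$ has children, their values sum to at least zero, so one of them is at least one. Thus $u$ drops by at least one along $k$ consecutive edges.

(b) The functions that are constant on each clique span eigenspaces with eigenvalues at most $4$. All other eigenvalues are at least $m$. So $P_r$ averages over the cliques, $\mu_r=1$ and $\lambda_r\le4$. Each clique sum of $q$ has size at least $\delta/2$, which gives $\|P_rq\|_2\ge\frac\delta2\sqrt{r/m}$. It remains to note that $N=mr$ and $\gamma\ge m-1$.

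(c), (d) Suppose that there are nonzero *integer* $\lambda$-eigenvectors $\zeta_1,\dots,\zeta_m$ with disjoint supports, zero sums and $\|\zeta_j\|_2^2\le\Theta$. Put $f=\frac\delta2\sum_j\zeta_j/\|\zeta_j\|_2^2$. Since $\|\zeta_j\|_2^2\ge\|\zeta_j\|_1\ge2\|\zeta_j\|_\infty$, we have $\|f\|_\infty\le\delta/4$. Moreover, $\langle\zeta_j,f\rangle=\delta/2$, whereas $\langle\zeta_j,q\rangle\in\delta\mathbb Z$. So the projected error is at least
$$\tfrac\delta2\sqrt{m/\Theta}.\tag{4.1}$$

We build such vectors from numbers $h_1>\dots>h_k>0$ and masses $\nu_i>0$. Let $J_i=\lambda\sum_{j\le i}\nu_jh_j$, with $J_0=0$. An *arm* is a path $1,\dots,k$ with edge weights $J_i/(h_i-h_{i+1})$, whose vertex $k$ is joined to a base vertex with weight $J_k/h_k$. Take a path of $m$ base vertices with unit weights, and attach two arms to each. For one base vertex, consider the function equal to $h$ on one of its arms, to $-h$ on the other, and to zero elsewhere. Its Laplacian is $\pm(J_i-J_{i-1})=\pm\lambda\nu_ih_i$ on these arms and zero elsewhere.

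For (d), take $\nu_i=1$, $h_1=n^2$ and $h_{i+1}=h_i-\lceil J_i\rceil$. Stop at the first $k$ with $h_k\le4J_k$. Then $1\le J_i\le i$ and $h_k\ge2J_{k-1}\ge J_k$, so all weights lie in $[1/4,1]$. We have $h_i\ge n^2/2$ for $i\le\min(k,n)$. Hence $J_i\ge n/2$ for $n\le i\le k$, and so $k\le3n$. Thus $N\le7nm$, and (4.1) applies with $\Theta=6n^5$.

For (c), take $h_1=n$. While $h_i\ge1$, choose $\nu_i\in[16,25]$ with $\sqrt{\nu_i}\,h_i\in\mathbb Z$, and put $h_{i+1}=h_i-J_i$. Let $k$ be the last index with $h_k\ge1$. Summing $J_i^2-J_{i-1}^2\le50J_i/n$ gives $J_k^2\le50(n+J_k)/n$, so $J_k\le10$.

Let $i_0$ be the last index with $h_{i_0}\ge n/2$. Then $n/2\le\sum_{i\le i_0}J_i\le25i_0^2/n$, so $i_0\ge n/8$ and
$$1\le8i_0/n\le J_{i_0}\le J_k\le10 .$$
It follows that $k\le i_0+n/2\le2n$. Since $1\le h_k<1+J_k$, the last weight of an arm lies in $[1/2,10]$. Its other weights equal one.

Now take two copies of the whole graph. Join the two copies of each arm vertex $i$ by an edge that raises their degree to $\nu_i$. These new weights lie in $[5,24]$. Each of the $m$ functions above, repeated on both copies, solves $Lh=\lambda Dh$. So $D^{1/2}h$ is an integer $\lambda$-eigenvector of $\mathcal L$ with zero sum. Here $N\le10nm$, and (4.1) applies with $\Theta=200n^3$. ∎

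## 5 Discussion

The sum of the quantized values over a vertex set is confined to a lattice, so part of the error must flow across the boundary of that set. Theorem 3.1 shows that, up to logarithms, this is the only obstacle to second-order noise shaping with the combinatorial Laplacian for data away from full scale, even with one bit.

**Limitations.** Unlike SSNS, our results need a margin $\eta>0$. This cannot be avoided. On an unweighted path with $B=1$ and $f=(0,-1,\dots,-1,0)$, identity (3.1) allows exactly one entry $q_v=1$, which forces $\|u\|_\infty\gtrsim N$.

We have not optimized the constants or the powers of $\log N$ in Theorems 3.1 and 3.5. The algorithms run in polynomial time, but we make no claim about their practical performance. Theorem 3.5 is not shown to be optimal on each individual graph. Finally, for the combinatorial Laplacian on bounded-degree graphs with comparable weights, we only show that the best general order lies between two and three.

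## References

[1] V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. *ITCS*, 2018.

[2] N. Anari, S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. *FOCS*, 2015.

[3] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[4] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[5] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.

[6] J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.

[7] I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 2003.

[8] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 1998.

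[9] D. Durfee, Y. Gao, G. Goranci, R. Peng. Fully dynamic spectral vertex sparsifiers and applications. *STOC*, 2019.

[10] O. Graf, F. Krahmer, S. Krause-Solberg. One-bit Sigma-Delta modulation on the circle. arXiv:1911.07647.

[11] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.

[12] J. J. Karaganis. On the cube of a graph. *Canad. Math. Bull.* 11, 1968. The result was also proved by M. Sekanina in 1960.

[13] F. Krahmer, A. Lupoli. Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on Sigma-Delta quantization along the rank-one lattice. arXiv:2609.17276.

[14] F. Krahmer, H. Lyu, R. Saab, A. Veselovska, R. Wang. Quantization of bandlimited graph signals. *SampTA*, 2023.

[15] F. Krahmer, A. Veselovska. Enhanced digital halftoning via weighted Sigma-Delta modulation. *SIAM J. Imaging Sci.* 16, 2023.

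[16] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.

[17] H. Lyu, R. Wang. Sigma Delta quantization for images. arXiv:2005.08487.

[18] J. Maly, R. Saab. A simple approach for quantizing neural networks. *Appl. Comput. Harmon. Anal.* 66, 2023.

[19] J. Maly, A. Veselovska. Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping. arXiv:2602.08669.

[20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020. arXiv:1408.1376.

[21] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[22] D. Shuman, S. Narang, P. Frossard, A. Ortega, P. Vandergheynst. The emerging field of signal processing on graphs. *IEEE Signal Process. Mag.* 30, 2013.

## A Supplementary material: the normalized Laplacian

We use randomized rounding with triangular error feedback. The idea of preventing overload by bounding the norms of the feedback vectors is from Chee et al. [6]. The task here is to find feedback that is both weak and of second order. We derive it from Lemma 3.6 and the following result.

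**Theorem A.1** (Matoušek, Nikolov and Talwar [20]). *Let $\Phi$ be a real matrix with $N\ge2$ rows. Suppose that every subset of its columns has a signed sum of maximum norm at most $\alpha$. Then $\Phi=UY$, where the columns of $Y$ have Euclidean norm at most one and the rows of $U$ have Euclidean norm $\lesssim\alpha\log N$. Such a factorization can be found in polynomial time by semidefinite programming.*

*Proof of Theorem 3.5.* Rescale the weights so that $\omega=1$. Then $\gamma\ge1$ and $1\le d_v\le\kappa$. Number the vertices as in the proof of Theorem 3.4, with $o=N$, so that $R(i,i+1)\le3$.

Let $G_v$ solve $LG_v=e_v-e_N$ with $G_v(N)=0$. These vectors satisfy $G_v(w)=G_w(v)$. Given $z$, put $y=D^{1/2}(x-z)$ and $\phi_v=\langle G_v,y\rangle$. Then $L\phi=y-\langle\mathbf 1,y\rangle e_N$, that is,
$$x-z=\mathcal L(D^{1/2}\phi)+d_N^{-1/2}\langle\mathbf 1,y\rangle e_N .\tag{A.1}$$
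It therefore suffices to bound $\langle G_v,y\rangle$ and $\langle\mathbf 1,y\rangle$.

*A gradient inequality.* Let $\Phi$ have the columns $L^+(e_i-e_{i+1})$. Apply Lemma 3.6 with $\theta_i=1/2$, separately to the odd and the even indices of any subset. This shows that Theorem A.1 applies with $\alpha\lesssim\ell$. So the rows of $U$ have norm at most some $\Lambda\lesssim\ell^2$. Since $h_i-h_{i+1}=\langle Lh,\Phi e_i\rangle$, all vectors $h$ and $g$ satisfy
$$\max_i|h_i-h_{i+1}|\le\|U^TLh\|_2,\qquad\|U^Tg\|_2\le\Lambda\|g\|_1 .\tag{A.2}$$

*Parameters.* Put
$$\varepsilon=\frac{\eta^2}{8\kappa\ell},\qquad a=\max(128\varepsilon^{-3},\Lambda),\qquad s=\lceil a/\sqrt\varepsilon\,\rceil,\qquad t=128s^2\lesssim\varepsilon^{-7}.$$
If $N<8s$, round $x$ to the nearest integers. Since $|G_v|\le N$ by Lemma 2.1(b), the state and the defect in (A.1) are at most $\kappa N^2\lesssim\kappa t$, which suffices. Now assume $N\ge8s$. By Lemma 2.1(c), the entries of $H=H_t$ are at most $1/(4s)$.

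*A quadratic form.* Define a symmetric matrix $\Sigma$ by
$$g^T\Sigma g=\|g-Hg\|_2^2+a^2\|U^TLHg\|_2^2+a^2(Hg)_N^2 .$$
It has three properties.

1. *$\Sigma_{vv}\le1+\varepsilon$.* For $g=e_v$ we have $\|LHg\|_1\le2/t$. The three terms are thus at most $1$, $4a^4/t^2\le\varepsilon/2$ and $\varepsilon/16$.

2. *If $g_i=1$ and $g_j=0$ for all $j>i$, then $g^T\Sigma g\ge1-\varepsilon$.* We may assume $g^T\Sigma g<1$. Let $h=Hg$ and $h_{N+1}=0$. By (A.2), $|h_j-h_{j+1}|\le1/a$ for all $j\le N$. If $h_i>\varepsilon/2$, then $h_j>\varepsilon/4$ for the next $\lfloor a\varepsilon/4\rfloor\ge16\varepsilon^{-2}$ indices, all of which must be at most $N$. This would give $\|g-h\|_2^2\ge1$. Hence $h_i\le\varepsilon/2$, and $(g_i-h_i)^2\ge1-\varepsilon$.

3. *$\mathbf 1^T\Sigma\mathbf 1=a^2\le t^2$ and $G_v^T\Sigma G_v\le6t^2$.* Indeed, $G_v-HG_v=tH(e_v-e_N)$ and $G_v(N)=0$. So the three terms are at most $4t^2$, $4a^2\Lambda^2\le t^2$ and $a^2t^2/(4s)^2\le t^2$.

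By property 2, $\Sigma$ is positive definite. Write $\Sigma=T\Gamma T^T$ with $T$ unit lower triangular and $\Gamma$ diagonal. The pivot $\Gamma_{ii}$ is the minimum of $g^T\Sigma g$ over the vectors in property 2. Hence $TT^T\preceq\Sigma/(1-\varepsilon)$. Properties 1 and 3 now give
$$\sum_{j<i}T_{ij}^2\le4\varepsilon,\qquad\|T^TG_v\|_2\le4t,\qquad\|T^T\mathbf 1\|_2\le4t .\tag{A.3}$$

*The quantizer.* For $i=1,\dots,N$, compute
$$\tilde x_i=x_i-d_i^{-1/2}\sum_{j<i}T_{ij}\xi_j .$$
Round $\tilde x_i$ without bias to an adjacent integer $z_i$, and set $\xi_i=\sqrt{d_i}(\tilde x_i-z_i)$. Then $y=T\xi$.

The $\xi_i$ are martingale differences, each conditionally confined to an interval of length at most $\sqrt\kappa$. By the Azuma–Hoeffding inequality, any fixed vector $b$ satisfies
$$|\langle b,\xi\rangle|\le\sqrt{2\kappa\ell}\,\|b\|_2$$
except with probability at most $2(2N)^{-4}$. With probability at least $1/2$, this holds for all $2N+1$ vectors in (A.3). We repeat the procedure until it does.

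In that event, $|\tilde x_i-x_i|\le\sqrt{8\kappa\ell\varepsilon}=\eta$, so every $z_i$ lies in $\{0,\dots,K\}$. Moreover, $|\phi_v|$ and $|\langle\mathbf 1,y\rangle|$ are $\lesssim t\sqrt{\kappa\ell}$. By (A.1),
$$\|u\|_\infty+|c|\lesssim\delta\,\kappa\sqrt\ell\;t\lesssim\delta\,(\kappa\ell/\eta^2)^8 .\qquad∎$$
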